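\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Priori Spectra and Scalable PCG Iteration Bounds for High-Contrast Scalar Elliptic PDEs with Non-Robust Coarse Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sided a priori estimate of every eigenvalue of the two-level overlapping Schwarz operator is derived for scalar elliptic problems with high-contrast coefficients. It holds for any coarse space, up to one approximation constant of that space and factors that are polynomial in the number of nodes per subdomain. The remaining results are for subdomains with a bounded number of nodes and a fixed tolerance. For $s$ materials with contrast $\alpha$, the preconditioned conjugate gradient (PCG) method with the GDSW coarse space is shown to need $O((\ln\alpha)^{s(s-1)/2})$ iterations, independently of the number of subdomains and inclusions, although the condition number may be of order $\alpha$. It suffices that inclusions and interface components do not join into long chains. In two dimensions, and for materials that may vary by a fixed factor, the exponent is optimal among all coarse spaces built by a local, continuous, translation-invariant rule with $\nu$ functions per subdomain, provided $H/h\ge 6\nu+10$. Finally, for a periodic pattern of inclusions crossing the edges of square subdomains, GDSW and AMS are proved to need $O(\ln\alpha)$ iterations, whereas the algebraic RGDSW space needs at least a multiple of $\min\{1/H,\sqrt\alpha\}$ in the worst case.
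\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polygonal or polyhedral domain, and consider
\begin{equation}\label{eq:pde}
-\nabla\cdot(\mathcal C\nabla u)=f\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\partial\Omega .
\end{equation}
Conforming $P_1$ or $Q_1$ elements on a shape-regular, quasi-uniform mesh of size $h$ give a system $A\mathbf u=\mathbf f$. The coefficient is constant on each element and consists of $s$ \emph{materials}: every element has a \emph{level} $c_i$ such that
\begin{equation}\label{eq:materials}
c_i\le\mathcal C\le\Lambda c_i,\qquad 1=c_1<\dots<c_s=\alpha .
\end{equation}
After scaling, every positive elementwise constant coefficient has this form for some $s$, with $\Lambda=1$.

We split the mesh into connected subdomains $\Omega_1,\dots,\Omega_N$ of size $H$ and extend them by layers of elements to subdomains $\Omega_i'$ with overlap $\delta$. With the restrictions $R_i$ to the interior nodes of $\Omega_i'$ and a coarse basis $\Phi$, the two-level overlapping additive Schwarz preconditioner is
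\begin{equation}\label{eq:oas}
M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i .
\end{equation}
Let $\sigma=\{\lambda_1\le\dots\le\lambda_n\}$ be the spectrum of $M^{-1}A$. For $0<\epsilon\le1/2$, let $m(\epsilon)$ be the number of PCG iterations needed, in exact arithmetic, to reduce the energy norm of every initial error by the factor $\epsilon$. The usual min-max bound is attained for each $m$ by some initial error \cite{Gre79}. Hence, with $\mathcal P_m$ the polynomials of degree at most $m$,
\begin{equation}\label{eq:m}
m(\epsilon)=\min\{m:\ |r|\le\epsilon\text{ on }\sigma\text{ for some }r\in\mathcal P_m\text{ with }r(0)=1\}.
\end{equation}

The generalized Dryja--Smith--Widlund (GDSW) space \cite{DKW08}, its reduced variant RGDSW \cite{DW17} and the algebraic multiscale solver (AMS) space \cite{WHT14} are inexpensive, but they are not robust. When several inclusions cross one subdomain edge, all three have a condition number of order $\alpha$. Alves, Heinlein and Hajibeygi \cite{AHH24} observed that the iteration counts of GDSW and AMS nevertheless level off as $N$ grows, while those of RGDSW do not; see also \cite{CHVH26}. Soliman, Cumaru and Heinlein \cite{SCH25} reproduced this difference with a bound based on the edges of the eigenvalue clusters, which they take from Ritz values. They suggested that simple coarse spaces suffice when the unresolved eigenvalues are clustered, and asked for a priori estimates of the cluster edges.

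Earlier theory does not explain these observations. Condition number estimates such as \cite{GLS07} are of order $\alpha$ here. Spectral coarse spaces \cite{GE10,GenEO}, and spaces with one function per conducting component \cite{ZFZ26}, remove the small eigenvalues by enlarging the coarse problem. The closest results are those of Graham and Hagger \cite{GH99} and Xu and Zhu \cite{XZ08}, who prove logarithmic growth in the contrast for a fixed number of coefficient regions. They treat each small eigenvalue as a separate outlier, so their bounds grow with the number of such eigenvalues, which is proportional to $N$ in the examples above. High-contrast limits for two materials are studied in \cite{AGKS08,CJW26}. All eigenvalues are localized in \cite{GMNS19}, but for preconditioning by the exact Laplacian.

In this work, we estimate the whole spectrum a priori and determine the cost of leaving the small eigenvalues to PCG. For a bounded number of nodes per subdomain, we prove the following.
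\begin{itemize}
\item If the coarse space approximates the long features of the medium, then $\lambda_k$ is comparable to the $k$-th eigenvalue of $D+P$ for every $k$. Here, $D$ is a diagonal matrix of ratios of levels, found by graph search, and $P$ is an orthogonal projector that represents the coarse space (Thm.~\ref{thm:main}).
\item Under a local geometric condition, GDSW has at most $1+s(s-1)/2$ clusters, located at the ratios $c_i/c_j$, and
\[
m(\epsilon)\le C(1+\ln\alpha)^{s(s-1)/2}\ln(2/\epsilon)
\]
with $C$ independent of $N$ and $\alpha$ (Thm.~\ref{thm:gdsw}). For inclusions of bounded size in arbitrary position, a space with one function per subdomain achieves the same bound (Cor.~\ref{cor:chains}).
\item For two materials and low-energy coarse bases, the clusters are determined by the singular values of one sparse matrix (Thm.~\ref{thm:two}). On a pattern of the type used in \cite{AHH24,SCH25}, this separates GDSW and AMS from RGDSW (Cor.~\ref{cor:pattern}, Thm.~\ref{thm:rgdsw}).
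\item In two dimensions and for a suitable fixed $\Lambda$, no local, continuous, translation-invariant construction with $\nu$ functions per subdomain improves the exponent $s(s-1)/2$ if $H/h\ge6\nu+10$ (Thm.~\ref{thm:optimal}).
\end{itemize}
The constants in the upper bounds are polynomial in $H/h$. They describe the scaling in $N$ and $\alpha$ and are not meant to predict individual iteration counts.

\section{A priori eigenvalue estimates}\label{sec:spectrum}

Let $\mathcal N$ be the set of nodes not on $\partial\Omega$, and let $V$ be the finite element space with zero boundary values. The nodes $\mathcal N_i$ interior to $\Omega_i'$ span the local space $V_i$, and $V_0$ is the range of $\Phi$. We scale $A$ by $h^{2-d}$ and write $a(u,v)=v^TAu$ and $a(u)=a(u,u)$.

Fix $L\ge3$ such that every $\overline{\Omega_i'}$ has at most $L$ nodes and every node lies in at most $L$ of these sets. Any larger $L$ may be used. We write $X\lesssim Y$ if $X\le C(L\Lambda)^CY$, where $C$ depends only on $d$ and the mesh regularity, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. These constants do not depend on $N$, $s$ or the levels. Eigenvalues are always listed in increasing order.

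We have $M^{-1}A=\sum_{i=0}^NT_i$, where $T_i$ is the $a$-orthogonal projection onto $V_i$. Finite overlap gives $\lambda_n\lesssim1$. By the additive Schwarz identity \cite[Lemma 2.5]{TW05},
\begin{equation}\label{eq:b}
b(u):=u^TMu=\min_{u_0\in V_0}\bigl(a(u_0)+b_1(u-u_0)\bigr),
\end{equation}
where $b_1(u)$ is the minimum of $\sum_{i=1}^Na(u_i)$ over all $u_i\in V_i$ with $\sum_{i=1}^Nu_i=u$.

Two nodes $x,y$ of a common element form a \emph{link} $e$. Its weight $c_e$ is the largest level of an element containing both nodes. With $\nabla_eu=u_x-u_y$, norm equivalence on each element gives
\[
a(u)\asymp\sum_ec_e|\nabla_eu|^2 .
\]
If a path of at most $k$ links of weight at least $t$ joins $x$ to $y$, then
\begin{equation}\label{eq:path}
t\,|u_x-u_y|^2\le k\sum_{e\in\text{path}}c_e|\nabla_eu|^2 .
\end{equation}

For a level $t$, let $Z_t(x)$ be the set of nodes, including boundary nodes, that can be reached from $x$ along links of weight at least $t$. The sets $Z_{c_2}(x)$ with more than one node are the \emph{inclusions}. For $x\in\mathcal N$, we define two levels,
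\begin{align*}
w_x&:=\max\{t:\ Z_t(x)\text{ is contained in no }\mathcal N_i\},\\
g_x&:=\max\{t:\ Z_t(x)\text{ has more than $L$ nodes or meets }\partial\Omega\}.
\end{align*}
Then $1\le g_x\le w_x$.

The \emph{island} of $x$ is the set of nodes that can be reached from $x$ along links of weight strictly greater than $g_x$. It lies in $\mathcal N$ and has at most $L$ nodes. For $y$ in this island, $Z_{g_x}(y)=Z_{g_x}(x)$, and $Z_t(y)$ lies in the island for $t>g_x$. Thus $g_y=g_x$, and the islands partition $\mathcal N$. The same construction with $w$ in place of $g$ partitions $\mathcal N$ into \emph{blocks}, each of which is contained in some $\mathcal N_i$.

\begin{lemma}\label{lem:onelevel}
For all $u\in V$, we have $b_1(u)\asymp a(u)+\sum_xw_x|u_x|^2$.
\end{lemma}
\begin{proof}
Let $u=\sum_{i\ge1}u_i$ with $u_i\in V_i$. For $x\in\mathcal N_i$, the set $Z_{w_x}(x)$ leaves $\mathcal N_i$. Hence, a path of at most $L$ links of weight at least $w_x$ joins $x$ to a zero of $u_i$, and Eq.~\ref{eq:path} gives $\sum_xw_x|u_i(x)|^2\lesssim a(u_i)$. Finite overlap now yields $a(u)+\sum_xw_x|u_x|^2\lesssim\sum_ia(u_i)$.

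Conversely, assign each block to one $\mathcal N_i$ that contains it, and let $u_i$ be the restriction of $u$ to the blocks assigned to $i$. On a link within a block, $\sum_i|\nabla_eu_i|^2=|\nabla_eu|^2$. On any other link $xy$, this sum is at most $2|u_x|^2+2|u_y|^2$, and $c_e$ is at most the value of $w$ at each endpoint in $\mathcal N$. Summing over the links gives the upper bound.
\end{proof}

Next, we diagonalize $b_1$ together with the form
\[
\hat a(u):=a(u)+\sum_xg_x|u_x|^2 .
\]
Order the nodes of each island by decreasing $w_x$, breaking ties arbitrarily. For the first node $x$, set $t_x:=g_x$ and $\partial_xu:=u_x$. For any other node $x$, let $t_x>g_x$ be the largest level for which $Z_{t_x}(x)$ contains an earlier node of the island. Choose such a node $p(x)$ and set $\partial_xu:=u_x-u_{p(x)}$. This is the elder rule of persistent homology \cite{EH10}, with birth level $w_x$ and death level $t_x$. We define
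\begin{equation}\label{eq:FD}
(Fu)_x:=\sqrt{t_x}\,\partial_xu,\qquad D:=\operatorname{diag}\bigl(\min\{1,t_x/w_x\}\bigr).
\end{equation}
The matrix $F$ is triangular and invertible.

\begin{lemma}\label{lem:diag}
For all $u\in V$, we have $\hat a(u)\asymp|Fu|^2$ and $b_1(u)\asymp(Fu)^TD^{-1}Fu$.
\end{lemma}
\begin{proof}
Applying Eq.~\ref{eq:path} within each island gives
\begin{equation}\label{eq:nonfirst}
\sum_{x\text{ not first}}t_x|\partial_xu|^2\lesssim a(u),
\end{equation}
so $|Fu|^2\lesssim\hat a(u)$. Next, $u_x$ is the sum of $\partial_zu$ over $z=x,p(x),p(p(x)),\dots$. All these nodes have $t_z\ge g_x$ and $w_z\ge w_x$. Therefore,
\begin{equation}\label{eq:mass}
\sum_xg_x|u_x|^2\lesssim|Fu|^2,\qquad \sum_xw_x|u_x|^2\asymp\sum_xw_x|\partial_xu|^2 .
\end{equation}

It remains to bound $a(u)$. Links whose weight is at most $g$ at each endpoint in $\mathcal N$ contribute $\lesssim\sum_xg_x|u_x|^2$. Any other link $xy$ has weight $t>g_x$, so $Z_t(x)$ lies in the island of $x$. Every node $z\in Z_t(x)$ other than the earliest has $t_z\ge t$ and $p(z)\in Z_t(x)$. Iterating $p$ thus leads from both $x$ and $y$ to the earliest node, and
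\[
t\,|u_x-u_y|^2\lesssim\sum_{z\in Z_t(x)}t_z|\partial_zu|^2 .
\]
This proves the first equivalence. Together with Lemma~\ref{lem:onelevel}, $g\le w$ and Eq.~\ref{eq:mass}, it gives $b_1(u)\asymp\sum_x\max\{t_x,w_x\}|\partial_xu|^2$, which is the second.
\end{proof}

Let $P$ be the Euclidean orthogonal projector onto $FV_0$, and let $K\ge1$ be such that
\begin{equation}\label{eq:K}
\min_{u_0\in V_0}\hat a(u-u_0)\le Ka(u)\qquad\text{for all }u\in V.
\end{equation}
By Lemma~\ref{lem:onelevel}, a bounded condition number requires this inequality with $w$ in place of $g$. Eq.~\ref{eq:K} is much weaker, because $g=1$ on every interior inclusion with at most $L$ nodes, however large its coefficient is.

\begin{theorem}\label{thm:main}
For every coefficient as in Eq.~\ref{eq:materials}, every coarse space, and $K$ as in Eq.~\ref{eq:K},
\[
K^{-1}\lambda_k(D+P)\lesssim\lambda_k(M^{-1}A)\lesssim\lambda_k(D+P),\qquad k=1,\dots,n .
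\]
\end{theorem}
\begin{proof}
Let $\hat b(u):=\min_{u_0\in V_0}(\hat a(u_0)+b_1(u-u_0))\ge b(u)$, and let $\hat\lambda_k$ be the eigenvalues of $\hat a$ relative to $\hat b$. With $y=Fu$, Lemma~\ref{lem:diag} gives
\[
\hat b(u)\asymp\min_{y_0\in FV_0}\bigl(|y_0|^2+(y-y_0)^TD^{-1}(y-y_0)\bigr)=y^T(D+P)^{-1}y .
\]
By the min-max principle, $\hat\lambda_k\asymp\lambda_k(D+P)\le2$. We now compare $\hat\lambda_k$ with $\lambda_k$.

For the upper bound, let $u_0$ be the minimizer in Eq.~\ref{eq:b}. Since $\hat a\lesssim b_1$, we have $\hat a(u_0)\lesssim\hat a(u)+b_1(u-u_0)$. Hence, $\hat b\le C_1(b+\hat a)$ with $C_1\lesssim1$. There is a $k$-dimensional subspace on which $\hat a\le\hat\lambda_k\hat b$. If $\hat\lambda_k\le1/(2C_1)$, then $\hat b\le2C_1b$ on this subspace, so $a\le2C_1\hat\lambda_kb$ there and $\lambda_k\le2C_1\hat\lambda_k$. Otherwise, $\lambda_k\lesssim1\lesssim\hat\lambda_k$.

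For the lower bound, let $u_0$ be the $\hat a$-orthogonal projection of $u$ onto $V_0$, and let $v=u-u_0$. Then $\hat a(v)\le Ka(u)$ and $a(u_0)\le4Ka(u)$, so
\[
b(u)\le2b(u_0)+2b(v)\le8Ka(u)+2\hat b(v).
\]
There is a $k$-dimensional subspace on which $a\le\lambda_kb$. If $\lambda_k\le1/(16K)$, then $b(u)\le4\hat b(v)$ on this subspace. The linear map $u\mapsto v$ is therefore injective there, and $\hat a(v)\le4K\lambda_k\hat b(v)$ on its image. Thus $\hat\lambda_k\le4K\lambda_k$. Otherwise, $\hat\lambda_k\lesssim1\lesssim K\lambda_k$.
\end{proof}

\section{A priori PCG iteration bounds}\label{sec:upper}

We pass from clusters to iterations with the product of Chebyshev polynomials used in \cite{Axe76,SCH25}. The following simple form is sufficient.

\begin{lemma}\label{lem:cheb}
Let $\sigma\subset I_0\cup\dots\cup I_q$, where the $I_k\subset(0,\infty)$ are compact intervals ordered by their right endpoints. Let $\kappa_k>1$ be the ratio of the endpoints of $I_k$, and let $\kappa$ be the ratio of the extreme points of the union. Then
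\[
m(\epsilon)\le2\sqrt{\kappa_0\cdots\kappa_q}\,(2+\ln\kappa)^q\ln(2/\epsilon).
\]
\end{lemma}
\begin{proof}
Consider the Chebyshev polynomial of degree $p_k$ for $I_k$, scaled to equal $1$ at $0$. Its modulus is at most $1$ on $[0,\max I_k]$ and at most $2\exp(-2p_k/\sqrt{\kappa_k})$ on $I_k$. Since its roots lie in $I_k$, it is at most $\kappa^{p_k}$ on the whole union. The product of these polynomials is thus bounded by $\epsilon$ on every $I_k$ if
\[
p_k=\Bigl\lceil\tfrac12\sqrt{\kappa_k}\Bigl(\ln(2/\epsilon)+\ln\kappa\sum_{j<k}p_j\Bigr)\Bigr\rceil .
\]
The bound on $\sum_kp_k$ follows by induction on the number of factors.
\end{proof}

\subsection{Any number of materials}

For a partition $\mathcal S$ of $\mathcal N$, let $W_{\mathcal S}$ be the space of functions that are constant on each set of $\mathcal S$. We consider two kinds of coarse space.
\begin{itemize}
\item An \emph{aggregation space} is $V_0=W_{\mathcal S}$ for any partition $\mathcal S$.
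\item For \emph{GDSW}, $\mathcal S$ consists of the interface components (vertices, edges and faces) and the single nodes interior to the $\Omega_i$. The space $V_0$ consists of the functions in $W_{\mathcal S}$ that are discrete harmonic in every $\Omega_i$.
\end{itemize}
A \emph{group} is a minimal nonempty set that is both a union of islands and a union of sets of $\mathcal S$. We use the following condition.

\begin{quote}
\textbf{(G)} Every group has at most $L^2$ nodes. Any two nodes $x,y$ of a group are joined by a path of at most $L^2$ links of weight at least $\min\{g_x,g_y\}$. The path may leave the group, and all boundary nodes count as one node.
\end{quote}
Condition (G) places no restriction on the arrangement of the materials within an island. It also allows arbitrarily long channels, provided that channels which meet the same group are connected nearby.

\begin{theorem}\label{thm:gdsw}
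Let $V_0$ be the GDSW space or an aggregation space, and assume (G). Then every eigenvalue of $M^{-1}A$ satisfies $\lambda_k\asymp c_i/c_j$ for some $i\le j$. If $q\le s(s-1)/2$ is the number of distinct ratios $c_i/c_j$ with $i<j$, then
\begin{equation}\label{eq:polylog}
m(\epsilon)\le C(L\Lambda)^C(1+\ln\alpha)^q\ln(2/\epsilon),
\end{equation}
where $C$ depends only on $s$, $d$ and the mesh regularity.
\end{theorem}

The proof uses a lemma on networks with weights of both signs. Its sign-flipping test function is a discrete form of $T$-coercivity \cite{BCZ10}.

\begin{lemma}\label{lem:signed}
Consider a connected multigraph with $r$ links, nonzero real weights $\omega_e$ and a distinguished ground vertex. Suppose that the form $\sum_e\omega_e\nabla_eu\,\nabla_ev$ is singular on the functions vanishing at the ground. Then there are links with $\omega_e>0>\omega_{e'}$ and $r^{-2}\le\omega_e/|\omega_{e'}|\le r^2$.
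\end{lemma}
\begin{proof}
Suppose that there is no such pair, and take a spanning tree that maximizes $\sum|\omega_e|$. Given $u\ne0$, write $u=u^++u^-$. Here, $u^\pm$ vanishes at the ground, has the differences of $u$ on the tree links of sign $\pm$, and has difference zero on the other tree links. For $v=u^+-u^-$, every link satisfies
\[
\nabla_eu\,\nabla_ev=|\nabla_eu^+|^2-|\nabla_eu^-|^2 .
\]
The tree links therefore contribute $E:=\sum_{\text{tree}}|\omega_e||\nabla_eu|^2>0$ to the form.

A link $e$ outside the tree with $\omega_e>0$ contributes at least $-\omega_e|\nabla_eu^-|^2$. By maximality, every link $e'$ on the tree path between its endpoints has $|\omega_{e'}|\ge\omega_e$. By assumption, the negative ones then have $|\omega_{e'}|>r^2\omega_e$. The Cauchy--Schwarz inequality gives $\omega_e|\nabla_eu^-|^2\le E/r$. The case $\omega_e<0$ is symmetric. Fewer than $r$ links lie outside the tree, so the form is positive at $(u,v)$. Hence, it is not singular.
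\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gdsw}]
For GDSW, $W_{\mathcal S}$ is the $a$-orthogonal sum of $V_0$ and the interior spaces of the $\Omega_i$, and the latter are subspaces of the $V_i$. The projection onto $W_{\mathcal S}$ thus lies between $T_0$ and $\sum_{i\ge0}T_i$. Replacing $V_0$ by $W_{\mathcal S}$ changes each eigenvalue by a factor of at most $2$, so we may assume $V_0=W_{\mathcal S}$.

We first show that $K\lesssim1$. In each group, choose a node $z$ that maximizes $g$, and set $u_0=u_z$ on the group. Then $u_0\in W_{\mathcal S}$, and $u_0$ is constant on islands. By Lemma~\ref{lem:diag},
\[
\hat a(u-u_0)\asymp\sum_{x\text{ not first}}t_x|\partial_xu|^2+\sum_{x\text{ first}}g_x|u_x-u_{z}|^2,
\]
where $z$ is the chosen node in the group of $x$. The first sum is bounded by Eq.~\ref{eq:nonfirst}. For the second, we apply Eq.~\ref{eq:path} to the paths in (G). Every link of such a path lies within $L^2$ mesh links of $x$ or $z$, so each link is used $\lesssim1$ times. Hence, $K\lesssim1$, and the proof of Thm.~\ref{thm:main} gives $\lambda_k\asymp\hat\lambda_k$.

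Since $|Fv|^2+|F(u-v)|^2\asymp|Fu|^2+|Fv|^2$, Lemmas~\ref{lem:onelevel} and \ref{lem:diag} give
\[
\hat b(u)\asymp b_*(u):=|Fu|^2+\min_{v\in W_{\mathcal S}}\Bigl(|Fv|^2+\sum_xw_x|u_x-v_x|^2\Bigr).
\]
Thus $\lambda_k\asymp\lambda_*$ for an eigenvalue $\lambda_*$ of $|Fu|^2$ relative to $b_*$. An eigenvector $u$ and its minimizer $v$ form a nonzero stationary point of
\[
|Fu|^2-\lambda_*\Bigl(|Fu|^2+|Fv|^2+\sum_xw_x|u_x-v_x|^2\Bigr)\qquad\text{on }V\times W_{\mathcal S}.
\]
This quadratic form is a direct sum over the groups, so it is singular on one of them. There, it is a network as in Lemma~\ref{lem:signed}, whose vertices are the nodes of the group, the sets of $\mathcal S$ in the group, and a ground. Each node $x$ supplies four links, with weights $t_x$, $-\lambda_*t_x$, $-\lambda_*t_x$ and $-\lambda_*w_x$. Since $r\le4L^2$ and all $t_x,w_x$ are levels, we obtain $\lambda_k\asymp c_i/c_j$ for some $i,j$. If $i>j$, then $\lambda_k\lesssim1$ gives $\lambda_k\asymp1$, and we may take $i=j$.

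Finally, Lemma~\ref{lem:cheb} with one interval around each of the $q+1$ ratios gives Eq.~\ref{eq:polylog}.
\end{proof}

To state simpler sufficient conditions, we merge inclusions and interface components whenever they share a node, and call the resulting sets \emph{chains}.

\begin{corollary}\label{cor:chains}
The conclusions of Thm.~\ref{thm:gdsw} hold in each of the following cases.
\begin{enumerate}
\item[(a)] Every chain has at most $L$ nodes, and $V_0$ is the GDSW space.
\item[(b)] Every inclusion has at most $L$ nodes, and $V_0$ is the aggregation space obtained by assigning each island to one closed subdomain that it meets. This space has dimension at most $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases, every inclusion has at most $L$ nodes. If $g_x>1$, then $Z_{g_x}(x)$ lies in an inclusion and must therefore meet $\partial\Omega$. So if $\min\{g_x,g_y\}>1$, there is an admissible path of at most $2L$ links through the boundary. Otherwise, every link is admissible, and only the distance matters.

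Two nodes of the same inclusion or the same closed subdomain are at most $L$ links apart. In (a), a group with more than one node lies in a chain, so its diameter is at most $L^2$. In (b), the groups are the aggregates, which have at most $L^2$ nodes and diameter at most $3L$.
\end{proof}

Aggregation along strong connections, as in (b), is a standard idea; see \cite{SV07} for condition number estimates.

Case (a) also covers dilute random media. Call two elements neighbors if they share a node or touch the same interface component. For a fixed subdomain size, each element has at most $\Delta$ neighbors, and so lies in at most $(\mathrm e\Delta)^k$ connected sets of $k$ elements. Suppose that the elements independently have a level above $1$ with probability at most $1/(\mathrm e^2\Delta)$. By a union bound, (a) holds with $L=O(\ln(1/h))$ with probability at least $1-h$. The constant in Eq.~\ref{eq:polylog} is then polylogarithmic in $1/h$.

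\subsection{Two materials and general coarse spaces}

Let $s=2$. We call an inclusion \emph{cut} if it is contained in no $\mathcal N_i$. Let $J$ be the number of cut inclusions, and choose a node $x_j$ in each of them. The values of the coarse basis functions $\phi_l$ at these nodes form the matrix
\[
\Pi_{jl}:=\phi_l(x_j).
\]

\begin{theorem}\label{thm:two}
Let $s=2$, and let every inclusion have at most $L$ nodes and avoid $\partial\Omega$. Assume that $K\lesssim1$ and that $\hat a(\Phi\gamma)\asymp|\gamma|^2$ for all $\gamma$. Then
\[
\lambda_k\asymp\alpha^{-1}+\lambda_k(\Pi\Pi^T)\quad\text{for }k\le J,\qquad\lambda_k\asymp1\quad\text{for }k>J .
\]
\end{theorem}
\begin{proof}
Here $g\equiv1$, and the islands are the inclusions and the remaining single nodes. We have $w=\alpha$ on the cut inclusions and $w=1$ elsewhere, so we may take $x_j$ to be the first node of its island. Then $t_{x_j}=1$ and $D=\alpha^{-1}E+(I-E)$, where $E$ is the coordinate projection onto $x_1,\dots,x_J$. Since $|Py-PEy|\le|y-Ey|$,
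\[
y^T(D+P)y\asymp\alpha^{-1}|Ey|^2+|PEy|^2+|y-Ey|^2 .
\]
By assumption, $(F\Phi)^TF\Phi\asymp I$, and so $P\asymp F\Phi(F\Phi)^T$. The rows of $F\Phi$ at the nodes $x_j$ form $\Pi$. Hence, $D+P\asymp(\alpha^{-1}I+\Pi\Pi^T)\oplus I$ and $\Pi\Pi^T\lesssim I$. The claim follows from Thm.~\ref{thm:main}.
\end{proof}

The kernel of $\Pi^T$ thus produces a cluster of bounded relative width at $1/\alpha$, however large its dimension is. The lower edge of the remaining spectrum is set by the smallest \emph{nonzero} singular value of $\Pi$.

We apply this to the following \emph{edge pattern}, modeled on the examples in \cite{AHH24,SCH25}. The unit square is divided into square subdomains of side $H\le1/2$ and square $Q_1$ elements, with $H/h$ and $\delta/h$ fixed. The coefficient takes the values $1$ and $\alpha$. Each inclusion is a cut rectangle that crosses one subdomain edge and meets neither the rest of the interface nor $\partial\Omega$. Every interface edge is crossed by at least two inclusions. Their arrangement is the same on all vertical edges and the same on all horizontal edges.

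The three coarse bases are the discrete harmonic extensions of the following interface values.
\begin{itemize}
\item GDSW: the indicator function of a vertex or of an open edge.
\item RGDSW, in the algebraic option 1 of \cite{DW17} used in \cite{AHH24}: the value $1$ at a vertex, $1/2$ on the adjacent edges and $0$ elsewhere. On an adjacent edge that ends on $\partial\Omega$, the value is $1$.
\item AMS, with decoupled edge problems: the value $1$ at a vertex, $0$ at the other vertices and on $\partial\Omega$, and on each edge the solution of the one-dimensional problem. Its conductances are the moduli of the stiffness entries along the edge, which are $\asymp c_e$.
\end{itemize}

\begin{corollary}\label{cor:pattern}
For the edge pattern, all three spaces have at least $J/2$ eigenvalues $\asymp1/\alpha$.
\begin{enumerate}
\item[(a)] For GDSW and AMS, every eigenvalue is $\asymp1/\alpha$ or $\asymp1$, and
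\[
m(\epsilon)\lesssim(1+\ln\alpha)\ln(2/\epsilon).
\]
\item[(b)] For RGDSW, let $n_0=(H^{-1}-1)^2$. The first $J-n_0$ eigenvalues are $\asymp1/\alpha$, those with index above $J$ are $\asymp1$, and
\[
\lambda_{J-n_0+k}\asymp\alpha^{-1}+kH^2,\qquad k=1,\dots,n_0 .
\]
Moreover, $m(\epsilon)\lesssim\min\{H^{-1},\sqrt\alpha\}\,(1+\ln\alpha)\ln(2/\epsilon)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We check the assumptions of Thm.~\ref{thm:two}. The GDSW and RGDSW traces are constant on each inclusion. An AMS trace is an affine function of the accumulated resistance along the edge. The total resistance is $\asymp1$, so the trace varies by $\lesssim1/\alpha$ on each inclusion. In all three cases, extend the trace by one of its values on the rest of each inclusion, and by zero elsewhere. This extension has energy $\lesssim1$, and hence $a(\phi_l)\lesssim1$.

The supports are local, and there are nodes $z_l$ with $\phi_k(z_l)=\delta_{kl}$. This gives $\hat a(\Phi\gamma)\asymp|\gamma|^2$.

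Next, let $u_0=\sum_lu(z_l)\phi_l$. Let $\bar u_i$ be the value of $u$ at one node of $\overline{\Omega_i}$, taken on $\partial\Omega$ if possible. The basis sums to $1$ on subdomains that do not touch $\partial\Omega$. Hence, on every $\overline{\Omega_i}$,
\[
u_0-\bar u_i=\sum_{z_l\in\overline{\Omega_i}}(u(z_l)-\bar u_i)\phi_l .
\]
By Eq.~\ref{eq:path}, $|u_x-\bar u_i|^2$ is $\lesssim$ the energy of $u$ on $\Omega_i$ for every node $x\in\overline{\Omega_i}$. Summation gives $\hat a(u-u_0)\lesssim a(u)$, so $K\lesssim1$.

It remains to examine $\Pi$. In all three cases, its rank is at most the number of edges, which is at most $J/2$.

For GDSW, $\Pi^T\Pi$ is diagonal. Its entries are the numbers of inclusions on the edges, and zero for the vertices.

For AMS, two inclusions on an edge with endpoints $v,v'$ give the entries $(1-t)\gamma_v+t\gamma_{v'}$ and $(1-t')\gamma_v+t'\gamma_{v'}$ of $\Pi\gamma$, where $t,t'\in[0,1]$ and $\gamma=0$ on $\partial\Omega$. A link of weight $1$ lies between the inclusions, so $|t-t'|\gtrsim1$. Therefore, $\Pi^T\Pi\asymp I$.

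For RGDSW,
\[
|\Pi\gamma|^2\asymp\sum_{\text{edges }vv'}|\gamma_v+\gamma_{v'}|^2 .
\]
Changing the signs of $\gamma$ in a checkerboard pattern turns the right-hand side into the five-point Dirichlet Laplacian on the vertex grid. Its eigenvalues are $\asymp(i^2+j^2)H^2$ for $1\le i,j<H^{-1}$, so the $k$-th one is $\asymp kH^2$.

Thm.~\ref{thm:two} and Lemma~\ref{lem:cheb} complete the proof.
\end{proof}

AMS and RGDSW have the same dimension, the same rank of $\Pi$ and condition numbers of the same order. They differ because a checkerboard combination of RGDSW functions vanishes on every edge between two interior vertices.

\section{Sharpness of the iteration bounds}\label{sec:lower}

Estimates of the eigenvalues up to constant factors do not give sharp lower bounds for $m(\epsilon)$, since many eigenvalues could coincide. We therefore use Bloch waves to show that the eigenvalues fill intervals. In this section, $\Omega$ is the unit square, with square subdomains $\Omega_j$ indexed by $j\in\mathbb Z^2$, square $Q_1$ elements, and fixed $H/h$ and $\delta/h$.

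A \emph{local construction with $\nu$ functions per subdomain} is a rule with the following properties.
\begin{itemize}
\item It assigns to each $\Omega_j$ at most $\nu$ coarse basis functions $\phi_{j,l}$ and linear functionals $f_{j,l}$ on $V$ that are dual to the coarse basis.
\item Both are supported in a patch consisting of a fixed number of layers of subdomains around $\Omega_j$.
\item For patches away from $\partial\Omega$, there are exactly $\nu$ of each. Their nodal coefficients are continuous functions of the values of $\mathcal C$ on the patch, and these functions are the same for all $j$ and $H$.
\end{itemize}
GDSW is such a construction with $\nu=3$. So are RGDSW, AMS and the bilinear coarse space, with $\nu=1$. In these examples, the $f_{j,l}$ are point evaluations.

Consider an $H$-periodic coefficient on the plane with minimum $1$. We take its values as the levels, so that $\Lambda=1$, and assume that its inclusions have at most $L$ nodes. For $\xi=(\pi,\theta)$, let $V^\theta$ be the space of complex nodal functions with
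\[
u(x+Hj)=\mathrm e^{\mathrm i\xi\cdot j}u(x),
\]
and let $a^\theta$ be the energy over one period. These functions change sign under a horizontal shift by $H$. Hence, Eq.~\ref{eq:path} gives
\begin{equation}\label{eq:anti}
\max_x|u_x|^2\lesssim a^\theta(u).
\end{equation}
Let $T^\theta=T^\theta_{\mathrm c}+\sum_jT_j$ on $V^\theta$. Here, the $T_j$ are the local projections, and $T^\theta_{\mathrm c}$ is the $a^\theta$-orthogonal projection onto the span of the $\nu$ functions $\sum_j\mathrm e^{\mathrm i\xi\cdot j}\phi_{j,l}$. These functions are linearly independent by duality. Thus $T^\theta$ is self-adjoint with respect to $a^\theta$, and its eigenvalues are independent of $H$ and continuous in $\theta$ and $\mathcal C$.

Lemmas~\ref{lem:onelevel} and \ref{lem:diag} were proved by adding local inequalities. They hold on $V^\theta$ when all choices are made periodically and all sums are taken over one period. Therefore, Thms.~\ref{thm:main} and \ref{thm:two} hold for $T^\theta$ as well. By Eq.~\ref{eq:anti}, we have $K\lesssim1$ on $V^\theta$ even without a coarse space.

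\begin{lemma}\label{lem:bloch}
Let $Q\subset\Omega$ be a fixed open square, and let $\mathcal C\ge1$ agree on $Q$ with a periodic coefficient as above. If $\lambda$ is an eigenvalue of $T^\theta$, then one of the numbers $0,\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}$ lies within $CH$ of $\sqrt\lambda$. The constant $C$ depends only on $Q$, $L$, $\nu$, the patch size, and bounds for $a(\phi_{j,l})$ and for the coefficients of $f_{j,l}$ in the periodic medium.
\end{lemma}
\begin{proof}
Since $\lambda\lesssim1$, we may assume that $H$ is small. Let $T^\theta u=\lambda u$ with $a^\theta(u)=1$, and put
\[
\tau=\sqrt\lambda,\qquad v_j=\tau^{-1}T_ju,\qquad v_{\mathrm c}=\tau^{-1}T^\theta_{\mathrm c}u=\sum_{j,l}\gamma_{j,l}\phi_{j,l}.
\]
Then $v_{\mathrm c}+\sum_jv_j=\tau u$, and $a^\theta(v_{\mathrm c})+a(v_j)=1$ for each $j$. By Eqs.~\ref{eq:path} and \ref{eq:anti}, the values of $u$, $v_j$, $\phi_{j,l}$ and $\gamma_{j,l}=f_{j,l}(v_{\mathrm c})$ are bounded.

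Fix $\chi\in C_c^\infty(Q)$ equal to $1$ on a smaller square, and let $\chi_j=\chi(Hj)$. Assign each island, in a periodic way, to a closed subdomain that it meets. Let $j(x)$ be the index assigned to the node $x$, and set $\tilde\chi(x)=\chi_{j(x)}$. On $\Omega$, we define
\[
\tilde u=\tilde\chi u,\qquad\tilde v_j=\chi_jv_j,\qquad\tilde v_{\mathrm c}=\sum_{j,l}\chi_j\gamma_{j,l}\phi_{j,l}.
\]
Let $S$ be the summation map from the product of the coarse and local spaces to $V$, all with the energy norm. Its adjoint is the list of projections, so $SS^*=M^{-1}A$. With $\tilde v=(\tilde v_{\mathrm c},(\tilde v_j)_j)$, we claim that
\begin{equation}\label{eq:quasi}
\|S\tilde v-\tau\tilde u\|+\|S^*\tilde u-\tau\tilde v\|\le C .
\end{equation}
Since $\|\tilde u\|\ge1/(CH)$, the self-adjoint operator $\bigl(\begin{smallmatrix}0&S\\S^*&0\end{smallmatrix}\bigr)$ then has an eigenvalue within $CH$ of $\tau$. Its nonzero eigenvalues are $\pm\sqrt{\lambda_k}$, which proves the lemma.

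To prove Eq.~\ref{eq:quasi}, note that every nodal function $\omega$ that is constant on inclusions satisfies
\[
c_e|\nabla_e(\omega z)|^2\le\max_e|\omega|^2\,\bigl(c_e|\nabla_ez|^2+4\max_e|z|^2\bigr).
\]
We apply this to $\omega=\tilde\chi-\chi_j$, which is $O(H)$ near $\Omega_j$, in the identities
\[
S\tilde v-\tau\tilde u=\sum_j(\chi_j-\tilde\chi)\Bigl(v_j+\sum_l\gamma_{j,l}\phi_{j,l}\Bigr),\qquad
T_j\tilde u-\tau\tilde v_j=T_j\bigl((\tilde\chi-\chi_j)u\bigr).
\]
There are $O(H^{-2})$ nonzero terms. They have bounded overlap, and each has energy $O(H^2)$. This bounds everything in Eq.~\ref{eq:quasi} except the coarse component of $S^*\tilde u-\tau\tilde v$.

For that component, let $\psi_k=u\mathbf 1_{\{j(\cdot)=k\}}-\tau\sum_l\gamma_{k,l}\phi_{k,l}$. Then $\tilde u-\tau\tilde v_{\mathrm c}=\sum_k\chi_k\psi_k$, while $\sum_k\psi_k=u-T^\theta_{\mathrm c}u$ is $a$-orthogonal to every $\phi_{j,l}$ of the periodic medium. By periodicity,
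\[
\rho_{j,l}:=a(\tilde u-\tau\tilde v_{\mathrm c},\phi_{j,l})=\mathrm e^{\mathrm i\xi\cdot j}\sum_k(\chi_{j+k}-\chi_j)\,a(\psi_k,\phi_{0,l}).
\]
The last sum is evaluated in the periodic medium and has a bounded number of terms. Let $j'=j+(1,0)$. Since $\xi_1=\pi$ and $\chi$ is smooth, we obtain $\rho_{j,l}=O(H)$ and $\rho_{j,l}+\rho_{j',l}=O(H^2)$. For a coarse function $z$ with coefficients $z_{j,l}=f_{j,l}(z)$,
\[
2a(\tilde u-\tau\tilde v_{\mathrm c},z)=\sum_{j,l}(\rho_{j,l}+\rho_{j',l})\bar z_{j,l}+\sum_{j,l}\rho_{j',l}(\bar z_{j',l}-\bar z_{j,l}).
\]
Only the $O(H^{-2})$ indices near the support of $\chi$ contribute, and for these, $f_{j',l}$ is a translate of $f_{j,l}$. Over these indices, Friedrichs' inequality gives $\sum|z_{j,l}|^2\le CH^{-2}a(z)$, and Eq.~\ref{eq:path} gives $\sum|z_{j',l}-z_{j,l}|^2\le Ca(z)$. Both sums above are therefore bounded by $Ca(z)^{1/2}$. This proves Eq.~\ref{eq:quasi}.
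\end{proof}

We first show that the bound for RGDSW is sharp up to its logarithmic factors.

\begin{theorem}\label{thm:rgdsw}
For the edge pattern and the RGDSW space (option 1),
\[
m(1/2)\ge C^{-1}\min\{H^{-1},\sqrt\alpha\},
\]
where $C$ is independent of $H$ and $\alpha$.
\end{theorem}
\begin{proof}
Let $J_0$ be the number of inclusions per period. The coarse Bloch function vanishes on horizontal edges and has modulus $|\cos(\theta/2)|$ on vertical edges. By Thm.~\ref{thm:two},
\[
\lambda_{J_0}(T^\theta)\asymp\alpha^{-1}+\cos^2(\theta/2).
\]
By continuity, its square root takes every value in $[C\alpha^{-1/2},\tau_0]$, with $\tau_0>0$ independent of $\alpha$. Since $a(\phi_{j,l})\lesssim1$, the constant in Lemma~\ref{lem:bloch} is also independent of $\alpha$.

Let $\eta=C'(H+\alpha^{-1/2})$ with $C'$ sufficiently large. If $\eta>\tau_0$, the claim follows from $m(1/2)\ge1$. Otherwise, we apply Lemma~\ref{lem:bloch} to the values in $[\eta/2,\tau_0]$. It shows that every point of $[0,\tau_0]$ lies within $\eta$ of some $\sqrt{\lambda_k}$.

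Let $r\in\mathcal P_m$ satisfy $r(0)=1$ and $|r|\le1/2$ on $\sigma$. With $\beta=3/\tau_0$, define
\[
\varphi(t)=r(t^2)\Bigl(\frac{\sin\beta t}{\beta t}\Bigr)^{4m},\qquad B=\max_{|t|\le1/\beta}|r(t^2)|.
\]
Then $\|\varphi\|_\infty\ge B(\sin^21)^{2m}$. The extremal property of Chebyshev polynomials gives $|r(t^2)|\le B(2\beta|t|)^{2m}$ for $|t|\ge1/\beta$. Hence, $|\varphi(t)|\le B(2/3)^{2m}$ for $|t|\ge\tau_0$. Since $\sin^21>2/3$, the even function $|\varphi|$ attains its maximum in $[0,\tau_0]$.

The function $\varphi$ is entire of exponential type $4m\beta$. Bernstein's inequality \cite[Thm.~11.1.2]{Boas} therefore gives $\|\varphi'\|_\infty\le4m\beta\|\varphi\|_\infty$ on the real line, and so
\[
\|\varphi\|_\infty\le\tfrac12+4m\beta\eta\|\varphi\|_\infty .
\]
As $\|\varphi\|_\infty\ge\varphi(0)=1$, we obtain $m\ge1/(8\beta\eta)$.
\end{proof}

For the optimality of Thm.~\ref{thm:gdsw}, we need a converse to Lemma~\ref{lem:cheb}. Lower bounds of this form were obtained from Green's functions by Kelner et al.\ \cite{BSLS}. We give a direct proof of the version used here.

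\begin{lemma}\label{lem:roots}
Let $q\ge1$, $\ln G\ge26$ and $\mu_{k+1}\ge G\mu_k>0$ for $0\le k<q$. If $r\in\mathcal P_m$ satisfies $r(0)=1$ and $|r|\le\epsilon$ on $\bigcup_{k=0}^q[\mu_k,2\mu_k]$, then $m\ge C_q^{-1}(\ln G)^q\ln(1/\epsilon)$.
\end{lemma}
\begin{proof}
For every complex $z\ne0$,
\[
\frac1\mu\int_\mu^{2\mu}\ln\Bigl|1-\frac xz\Bigr|\,dx\ge\ln^+\frac\mu{|z|}-13\min\Bigl\{1,\frac\mu{|z|}\Bigr\}.
\]
Indeed, replacing $z$ by $|z|$ does not increase the integrand. If $|z|\ge4\mu$, the integrand is at least $-4\mu/|z|$. If $|z|<4\mu$, its mean is at least $\ln(\mu/|z|)-\ln(2\mathrm e)\ge\ln^+(\mu/|z|)-\ln(8\mathrm e)$, and $\ln(8\mathrm e)<13/4$.

Summing over the roots $z$ of $r$, let $X_k=\sum_z\ln^+(\mu_k/|z|)$ and $Y_k=\sum_z\min\{1,\mu_k/|z|\}\le m$. The inequality above gives
\[
13Y_k\ge X_k+\ln(1/\epsilon).
\]
Each root with $|z|\le\mu_k\sqrt G$ contributes at least $\frac12\ln G$ to $X_{k+1}$. Each other root contributes at most $G^{-1/2}$ to $Y_k$. Hence,
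\[
Y_k\le\frac{2X_{k+1}}{\ln G}+\frac m{\sqrt G}\le\frac{26}{\ln G}Y_{k+1}+\frac m{\sqrt G}.
\]
Iterating gives $\ln(1/\epsilon)\le13Y_0\le13m\bigl((26/\ln G)^q+qG^{-1/2}\bigr)\le C_qm(\ln G)^{-q}$.
\end{proof}

\begin{theorem}\label{thm:optimal}
Fix $s\ge2$, $\nu\ge1$, $H/h\ge6\nu+10$ and $\delta=2h$. There are constants $\Lambda$, $C$ and $\alpha_0$, depending only on $s$ and $H/h$, with the following property. For every local construction with $\nu$ functions per subdomain, every $\alpha\ge\alpha_0$, every $\epsilon\le1/2$ and all sufficiently small $H$, there is a coefficient as in Eq.~\ref{eq:materials} for which
\[
m(\epsilon)\ge C^{-1}(\ln\alpha)^{s(s-1)/2}\ln(1/\epsilon).
\]
This coefficient satisfies the chain condition of Cor.~\ref{cor:chains}(a), with $L$ depending only on $H/h$.
\end{theorem}
\begin{proof}
We first define a periodic coefficient with parameters $1\le\beta_1\le\beta_2$. Use coordinates in units of $h$, with the origin at the lower end of a vertical subdomain edge. For $k=0,\dots,\nu$, set
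\begin{align*}
\mathcal C&=\beta_2&&\text{on the bars }[-3,3]\times[6k+3,6k+4]\text{ and }[-3,3]\times[6k+6,6k+7],\\
\mathcal C&=\beta_1&&\text{on the bridge }[0,1]\times[6k+4,6k+6].
\end{align*}
Repeat this on every vertical edge, and set $\mathcal C=1$ elsewhere.

No bar is contained in an overlapping subdomain. If $1<\beta_1<\beta_2$, each bridged pair of bars is an island, with $w=\beta_2$ on the bars and $w=\beta_1$ at the two middle nodes of the bridge. Its first node has $t_x=1$, the first node of the other bar has $t_x=\beta_1$, and all remaining nodes have $t_x=w_x$. Per period, $D$ thus has $\nu+1$ entries $1/\beta_2$ and $\nu+1$ entries $\beta_1/\beta_2$, and all other entries are $1$. The same list results if $\beta_1=1$ or $\beta_1=\beta_2$.

Let $\theta=0$. By Thm.~\ref{thm:main} without a coarse space, the eigenvalues of $\sum_jT_j$ on $V^\theta$ with indices $\nu+2,\dots,2\nu+2$ are $\asymp\beta_1/\beta_2$. The operator $T^\theta_{\mathrm c}$ is positive semidefinite of rank $\nu$. By interlacing,
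\begin{equation}\label{eq:sweep}
C_0^{-1}\beta_1/\beta_2\le\lambda_{\nu+2}(T^\theta)\le C_0\,\beta_1/\beta_2,
\end{equation}
where $C_0\ge1$ depends only on $H/h$, and not on the construction.

Now choose
\[
\Lambda=2C_0^2,\qquad G=\alpha^{1/(2^{s-1}-1)},\qquad c_i=G^{2^{i-1}-1}.
\]
Let $i<j$ or $i=j=1$. Fix $\beta_1=c_i$ and let $\beta_2$ run through $[c_j,\Lambda c_j]$. By Eq.~\ref{eq:sweep} and continuity, $\lambda_{\nu+2}(T^\theta)$ takes every value in $[\mu,2\mu]$, where $\mu=c_i/(2C_0c_j)$. The integers $2^{j-1}-2^{i-1}$ are distinct for these pairs. With $q=s(s-1)/2$, we obtain $q+1$ intervals whose left endpoints differ by factors of at least $G$. Let $\Sigma$ be their union.

Choose $\alpha_0$ so that $\ln G\ge26$, and let $m_*$ be the largest integer strictly below the bound in Lemma~\ref{lem:roots}. Then no $r\in\mathcal P_{m_*}$ with $r(0)=1$ satisfies $|r|\le\epsilon$ on $\Sigma$. There is an $\eta>0$ such that the same is true on every set that comes within $\eta$ of each point of $\Sigma$. Otherwise, letting $\eta\to0$ would give polynomials that are bounded at $m_*+1$ separated points, and a subsequence would converge to a polynomial with $r(0)=1$ and $|r|\le\epsilon$ on $\Sigma$.

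Take a finite $\eta/2$-net of $\Sigma$. For each point $\lambda$ of the net, choose a square $Q_\lambda$ such that the closures are disjoint and lie in $\Omega$. Give the bars and bridges of all pairs that meet $Q_\lambda$ parameters for which $\lambda_{\nu+2}(T^\theta)=\lambda$, and set $\mathcal C=1$ elsewhere. This coefficient satisfies Eq.~\ref{eq:materials}, and each chain contains a single interface component. For small $H$, Lemma~\ref{lem:bloch} places a point of $\sigma$ within $\eta/2$ of every point of the net. By Eq.~\ref{eq:m}, $m(\epsilon)>m_*$.
\end{proof}

\section{Comparison with numerical experiments}\label{sec:numerics}

We report no new computations. Table~\ref{tab:counts} lists iteration counts published in \cite{SCH25} for a periodic pattern with several inclusions along the interfaces. They belong to one right-hand side, whereas $m(\epsilon)$ is a worst case, so the comparison is qualitative.

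\begin{table}[ht]
\centering
\caption{PCG iterations from \cite[Table 1]{SCH25} for $\alpha=10^8$, $H/h=16$ and $\delta=2h$. The last column is the lower edge of the upper cluster given by Cor.~\ref{cor:pattern}.}\label{tab:counts}
\begin{tabular}{lrrrc}
\toprule
& $H=1/4$ & $H=1/16$ & $H=1/64$ & cluster edge\\
\midrule
AMS & 83 & 238 & 310 & $\asymp1$\\
GDSW & 80 & 346 & 407 & $\asymp1$\\
RGDSW & 81 & 1,406 & 6,766 & $\asymp H^2+\alpha^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

From $H=1/16$ to $H=1/64$, the counts grow by factors of $1.3$ for AMS, $1.2$ for GDSW and $4.8$ for RGDSW. The bounds in Cor.~\ref{cor:pattern} grow by factors of $1$, $1$ and $4$. The corollary also agrees with the computed spectra: the low cluster stays in place as $N$ grows \cite{AHH24}, and for RGDSW it is the cluster around $1$ that spreads \cite{CHVH26}.

\section{Conclusion}\label{sec:conclusion}

We estimated all eigenvalues of the two-level Schwarz operator from the connectivity of the coefficient and the coarse space, without Ritz values. Under condition (G) and for a bounded number of nodes per subdomain, GDSW remains scalable when it is not robust. The cost is at most a factor of order $(\ln\alpha)^{s(s-1)/2}$, and the local constructions covered by Thm.~\ref{thm:optimal} cannot lower this exponent. For two materials and low-energy bases, the cluster edges are governed by the nonzero singular values of $\Pi$. This explains why AMS is scalable on the edge pattern while RGDSW is not.

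Several questions remain open. Condition (G) is sufficient, and we do not claim that it is necessary. The polynomial dependence on $H/h$ has not been optimized. Thm.~\ref{thm:optimal} uses variation by the factor $\Lambda$ within each material, so it does not settle the exponent for coefficients with exactly $s$ values. Future work could also address finite precision arithmetic and systems such as linear elasticity.

\end{document}
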